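\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\ve{\varepsilon}
\def\ee{\mathbb{E}}
\def\er{\mathbb{R}}
\def\prob{\mathbb{P}}
\newcommand\ind[1]{1_{#1}}

\begin{document}

\title{Impulse control with average cost per unit time:\\
a fixed point proof in a non-uniformly ergodic case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the main results of Palczewski and Stettner on long-run average impulse control of a Feller-Markov process. As in their work, the uncontrolled process converges to equilibrium in total variation at an integrable rate, with a state-dependent constant that is locally bounded and satisfies a uniform integrability condition. The running reward is continuous and bounded. Impulses lead to a compact set, and their cost is continuous, bounded away from zero and possibly unbounded. Under these assumptions alone, the optimal value is the same for all initial states and is attained. When it exceeds the value of never intervening, the Bellman equation, posed over integrable stopping times, is solved by one application of the Schauder--Tychonoff theorem. Under one of the original integrability conditions on the cost, the solution also satisfies the equation in its original form.
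\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X_t)$ be a non-terminating Feller-Markov process with c\`adl\`ag paths in a locally compact separable metric space $E$. We write $\prob^x$ and $\ee^x$ for the probability and expectation when $X_0=x$. Fix a non-empty compact set $U\subseteq E$, a bounded continuous function $f:E\to\er$ and a continuous function $c:E\times U\to(-\infty,-c_0]$, where $c_0>0$. A strategy $V=(\tau_i,\xi_i)$ moves the process to points $\xi_i\in U$ at stopping times $\tau_1\le\tau_2\le\dots\le\infty$. It is \emph{admissible} if $\tau_i\to\infty$ a.s., and \emph{integrable} if, in addition, every $\tau_i$ has a finite mean.

We use the construction of the controlled process $(Y_t)$ from \cite{Robin1978,Stettner1983}. Put $\tau_0=0$ and $\xi_0=x$. Then $Y_t=x^i_t$ on $[\tau_{i-1},\tau_i)$, where, conditionally on the earlier pieces, the $i$-th piece $(x^i_{\tau_{i-1}+t})_{t\ge0}$ is a copy of $(X_t)$ started at $\xi_{i-1}$, and $\tau_i-\tau_{i-1}$ is a stopping time for it. The $i$-th impulse contributes $c_i=c(x^i_{\tau_i},\xi_i)$ to the reward. The functional to be maximised over admissible strategies is
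\begin{equation}\label{eq:J}
J(x,V)=\liminf_{T\to\infty}\frac{R_T(x,V)}{T},\qquad
R_T(x,V)=\ee^x\Big\{\int_0^Tf(Y_s)ds+\sum_{i=1}^\infty\ind{\tau_i\le T}\,c_i\Big\}.
\end{equation}
For integrable strategies we also consider
\begin{equation}\label{eq:Jhat}
\hat J(x,V)=\liminf_{n\to\infty}\frac1{\ee^x\{\tau_n\}}\ee^x\Big\{\int_0^{\tau_n}f(Y_s)ds+\sum_{i=1}^nc_i\Big\}.
\end{equation}

Early work on this problem relied on uniform ergodicity, see Robin \cite{Robin1981} and Stettner \cite{Stettner1983}. Palczewski and Stettner \cite{PS2017} allowed non-uniform ergodicity and unbounded $c$. They solve a discounted problem by truncating the cost, let the discount vanish with the help of finite horizon approximations, and take the optimal stopping time from the companion paper \cite{PS2016}. This requires the potentials of the centred function $f$ to be bounded from below. For general $f$, a further approximation and a further assumption lead to $\ve$-optimal strategies. Later Stettner \cite{Stettner2022} gave another proof, through problems stopped at the exit from large balls. It covers bounded $c$, and it also needs a one-sided bound on the potential and a vanishing discount limit.

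The central result of \cite{PS2017} is that, when intervening is profitable, there are a continuous function $w$ and a constant $\lambda$ that solve the Bellman equation
\begin{equation}\label{eq:bellman}
w(x)=\sup_\tau\liminf_{T\to\infty}\ee^x\Big\{\int_0^{\tau\wedge T}(f(X_s)-\lambda)ds+Mw(X_{\tau\wedge T})\Big\},
\end{equation}
where $Mw(x)=\max_{\xi\in U}[c(x,\xi)+w(\xi)]$. We prove this and the accompanying optimality statements without solving any auxiliary control problem. The proof rests on two observations.
\begin{itemize}
\item Any integrable stopping time can be prolonged, by an amount with a relatively small mean, so that it ends in a fixed compact set (Lemma \ref{lem:return}). This one estimate handles the unbounded cost, the infinite horizon, and the term $w(Y_T)$ in the verification argument.
\item Up to additive constants, the range of $M$ lies in a compact convex set. Hence the pair $(Mw,\lambda)$ can be found directly as a fixed point (Proposition \ref{prop:fixed}).
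\end{itemize}
Apart from textbook facts, we quote only the classical theorem on finite horizon stopping with bounded continuous data. Of the hypotheses of \cite{PS2017} we keep the Feller and ergodicity assumptions (A1) and (A2), recalled below. Their condition (B5) serves only to write the Bellman equation in the form \eqref{eq:bellman}, and their conditions (B1)--(B4) and (C) are not needed beyond the bound $c\le-c_0$. In particular, (A1) and (A2) yield an optimal strategy for $J$ for every bounded continuous $f$.

Several ingredients are borrowed. Lemma \ref{lem:potential} combines the arguments of \cite[Lemmas 2.2 and 3.8]{PS2017} with the device of raising the running reward outside a compact set, from \cite[Theorem 2.28]{PS2014} and \cite[Theorem 4.15]{PS2016}. The latter theorem is the closest predecessor of Proposition \ref{prop:stopping}; it imposes uniform integrability conditions on the terminal reward. The equicontinuity of the range of $M$ and the bound on the number of impulses are used as in \cite{PS2017}. Topological fixed point theorems were applied to finite-state average reward problems in \cite{FS1984,Schweitzer1987}. Our way of updating $\lambda$ resembles the value iteration of Bertsekas \cite{Bertsekas1998}. For L\'evy processes, the optimal average reward is determined through a family of stopping problems in \cite{CS2019}.

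Section \ref{sec:prelim} lists the assumptions and proves the return estimate. Section \ref{sec:stopping} treats undiscounted stopping. The main result, Theorem \ref{thm:main}, is in Section \ref{sec:control}. Section \ref{sec:approx} recovers the $\ve$-optimal strategies of \cite[Section 4]{PS2017}.

\section{Preliminaries}\label{sec:prelim}

Let $P_t$ be the transition semigroup of $(X_t)$, $(\mathcal F_t)$ its usual filtration, $\theta_t$ the shift operator and $\|\cdot\|$ the supremum norm. The following assumptions from \cite{PS2017} hold throughout the paper.
\begin{description}
\item[(A1)] $P_t$ maps the space of continuous functions vanishing at infinity into itself.
\item[(A2)] There are a probability measure $\mu$, a locally bounded function $K:E\to(0,\infty)$ and an integrable function $h:[0,\infty)\to[0,\infty)$ with
\[
\|P_t(x,\cdot)-\mu\|_{TV}\le K(x)h(t),\qquad \ee^x\{K(X_t)\}<\infty,\qquad x\in E,\ t\ge0.
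\]
Moreover, if $\Gamma$ is compact and events $A_T\in\mathcal F_T$ satisfy $\sup_{x\in\Gamma}\prob^x\{A_T\}\to0$ as $T\to\infty$, then $\sup_{x\in\Gamma}\ee^x\{\ind{A_T}K(X_T)\}\to0$.
\end{description}
By (A1), the process is strong Markov and $P_t$ preserves bounded continuous functions. For a compact set $C$ put
\[
D_C=\inf\{t\ge0:X_t\in C\},\qquad t_C(x)=\ee^x\{D_C\}.
\]
We fix continuous, compactly supported functions $\psi_n:E\to[0,1]$ that increase pointwise to $1$.

The first lemma turns a running reward with a negative mean into a strictly positive running cost.

\begin{lemma}\label{lem:potential}
Let $\varphi$ be bounded and continuous, and let $\gamma>\mu(\varphi)$. There are a bounded continuous function $k$ with $\inf k>0$, a continuous function $W\ge0$ and a constant $a$ such that $P_tW\le a(1+K)$ for all $t\ge0$, and
\begin{equation}\label{eq:potential}
\ee^x\Big\{\int_0^\tau(\varphi(X_s)-\gamma)ds\Big\}=W(x)-\ee^x\Big\{\int_0^\tau k(X_s)ds+W(X_\tau)\Big\}
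\end{equation}
for every $x\in E$ and every stopping time $\tau$ with $\ee^x\{\tau\}<\infty$.
\end{lemma}

\begin{proof}
Choose $n$ so large that $\tilde\varphi=\psi_n\varphi+(1-\psi_n)\|\varphi\|$ has $\mu(\tilde\varphi)<\gamma$. The function $\chi=\tilde\varphi-\mu(\tilde\varphi)$ is non-negative outside the support $C$ of $\psi_n$. Since $\tilde\varphi\ge\varphi$, we have $k:=\chi-(\varphi-\gamma)\ge\gamma-\mu(\tilde\varphi)>0$.

For $\alpha\ge0$ let $q_\alpha=\int_0^\infty e^{-\alpha s}P_s\chi\,ds$. By (A2), $\int_0^\infty|P_s\chi|ds\le a_0K$ for a constant $a_0$. By dominated convergence, $q_0$ is continuous and $q_\alpha\to q_0$ pointwise as $\alpha\to0$. For $\alpha>0$, the strong Markov property and the sign of $\chi$ before $D_C$ give
\[
q_\alpha(x)\ge\ee^x\big\{\ind{D_C<\infty}e^{-\alpha D_C}q_\alpha(X_{D_C})\big\}\ge-a_0\sup_CK.
\]
Hence $W:=q_0+a_0\sup_CK$ is non-negative.

As $K(X_t)$ is integrable, Fubini's theorem yields $P_tq_0=\int_t^\infty P_s\chi\,ds$. This gives the bound on $P_tW$ and shows that $W(X_t)+\int_0^t\chi(X_s)ds$ is a martingale. So \eqref{eq:potential} holds for $\tau\wedge T$. Let $T\to\infty$, noting that $\ee^x\{\ind{\tau>T}W(X_T)\}\to0$ by (A2).
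\end{proof}

The next lemma is the key estimate.

\begin{lemma}\label{lem:return}
For every compact set $\Gamma$ and $\ve\in(0,1]$ there are a compact set $C\supseteq\Gamma$ and a function $b:E\to[0,\infty)$, with $b\le\ve$ on $\Gamma$, such that
\begin{equation}\label{eq:return}
\ee^x\Big\{\int_0^\sigma\ind{C^c}(X_s)ds+t_C(X_\sigma)\Big\}\le b(x)+\ve\,\ee^x\{\sigma\}
\end{equation}
for every $x\in E$ and every stopping time $\sigma$ with $\ee^x\{\sigma\}<\infty$.
\end{lemma}

\begin{proof}
Let $\eta=\ve/4$ and take $\varphi=1-\psi_n$ with $\mu(\varphi)<\eta$. Let $W$ be given by Lemma \ref{lem:potential} with $\gamma=\eta$. The events $A_T=\{W(X_T)>\eta T\}$ satisfy $\prob^x\{A_T\}\le a(1+K(x))/(\eta T)$. By (A2) we can fix $T$ so that
\[
b_1(x):=\ee^x\{\ind{A_T}W(X_T)\}\le\eta\qquad\text{for }x\in\Gamma.
\]
By Dini's theorem, $\int_0^TP_s(1-\psi_j)ds\to0$ uniformly on $\Gamma$ as $j\to\infty$. So there is a compact set $C$, containing $\Gamma$ and the support of $\psi_n$, such that
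\[
b_2(x):=\int_0^TP_s(x,C^c)ds\le\eta\qquad\text{for }x\in\Gamma.
\]
Both $b_1$ and $b_2$ are finite on $E$.

For a bounded stopping time $\tau$, subtracting \eqref{eq:potential} at $\tau\wedge T$ from \eqref{eq:potential} at $\tau$ gives
\[
\ee^x\Big\{\int_{\tau\wedge T}^\tau(\varphi(X_s)-\eta)ds\Big\}\le\ee^x\{\ind{\tau>T}W(X_T)\}\le\eta\,\ee^x\{\tau\}+b_1(x).
\]
Since $\ind{C^c}\le\varphi$, it follows that
\[
I(\tau):=\ee^x\Big\{\int_0^\tau\ind{C^c}(X_s)ds\Big\}\le b_1(x)+b_2(x)+2\eta\,\ee^x\{\tau\}.
\]
Now take $\tau=\sigma'\wedge j$, where $\sigma'=\sigma+D_C\circ\theta_\sigma$. The process is outside $C$ during $[\sigma,\sigma')$, so $\ee^x\{\tau\}\le\ee^x\{\sigma\}+I(\tau)$. As $2\eta\le1/2$, we obtain
\[
I(\sigma'\wedge j)\le2\big(b_1(x)+b_2(x)\big)+4\eta\,\ee^x\{\sigma\}.
\]
Let $j\to\infty$. By the strong Markov property, $I(\sigma')$ is the left-hand side of \eqref{eq:return}, so $b=2(b_1+b_2)$ has the required properties.
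\end{proof}

For a strategy $V$, not necessarily admissible, and $T\ge0$, let $N_T=\sum_{i\ge1}\ind{\tau_i\le T}$. Put $\zeta_n=\xi_n$ if $\tau_n\le T$, and $\zeta_n=Y_T$ otherwise.

\begin{cor}\label{cor:return}
Let $C$ and $b$ be given by Lemma \ref{lem:return} for $\Gamma=U$. For all $V$, $x$, $T$ and $n\ge1$,
\begin{equation}\label{eq:controlled}
\ee^x\Big\{\int_0^{\tau_n\wedge T}\ind{C^c}(Y_s)ds+t_C(\zeta_n)\Big\}\le b(x)+\ve\big(T+\ee^x\{N_T\wedge n\}\big).
\end{equation}
\end{cor}

\begin{proof}
On $\{\tau_{i-1}\le T\}$ apply \eqref{eq:return} to the $i$-th piece with $\sigma=\tau_i\wedge T-\tau_{i-1}$, and sum over $i\le n$. These times add up to at most $T$, while $b(\xi_i)\le\ve$ and $t_C(\xi_i)=0$ for $i\ge1$.
\end{proof}

\section{Optimal stopping when the terminal reward is bounded from above}\label{sec:stopping}

We use the following classical theorem; see \cite{Fakeev1970} and \cite[Corollary 2.3]{Stettner2011}. In this formulation it is the bounded case of \cite[Lemma 3.1 and Theorem 3.4]{PS2016}.

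\begin{theorem}\label{thm:classical}
Let $(Z_t)$ be a c\`adl\`ag Markov process satisfying {\rm(A1)} on a locally compact separable metric space. For bounded continuous functions $k$ and $F$ put
\[
\Phi_T(y)=\inf_{\tau\le T}\ee^y\Big\{\int_0^\tau k(Z_s)ds+F(Z_\tau)\Big\}.
\]
Then $(T,y)\mapsto\Phi_T(y)$ is continuous, the stopping time $\inf\{t\le T:\Phi_{T-t}(Z_t)=F(Z_t)\}$ is optimal, and $\int_0^tk(Z_s)ds+\Phi_{T-t}(Z_t)$, $t\le T$, is a submartingale.
\end{theorem}

Let $\mathcal C(E)$ be the space of all continuous functions on $E$, with the metrisable topology of uniform convergence on compact sets. For $\lambda>\mu(f)$ and $g\in\mathcal C(E)$ bounded from above, define
\[
S_\lambda g(x)=\sup_{\tau:\ \ee^x\{\tau\}<\infty}\ee^x\Big\{\int_0^\tau(f(X_s)-\lambda)ds+g(X_\tau)\Big\}.
\]
Clearly $S_\lambda g\ge g$, and $S_\lambda$ commutes with the addition of constants.

\begin{prop}\label{prop:stopping}
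\begin{enumerate}
\item[(i)] If $\Pi$ is a compact subset of $\{g\in\mathcal C(E):g\le0\}\times(\mu(f),\infty)$, then $(x,g,\lambda)\mapsto S_\lambda g(x)$ is finite and continuous on $E\times\Pi$.
\item[(ii)] Let $\lambda>\mu(f)$, let $g\in\mathcal C(E)$ be bounded from above, and put $w=S_\lambda g$ and $\tau^*=\inf\{t\ge0:w(X_t)=g(X_t)\}$. Then $x\mapsto\ee^x\{\tau^*\}$ is bounded on compact sets. If $\sigma$ is a stopping time with $\ee^x\{\sigma\}<\infty$, then
\begin{equation}\label{eq:dpp}
w(x)\ge\ee^x\Big\{\int_0^\sigma(f(X_s)-\lambda)ds+w(X_\sigma)\Big\},
\end{equation}
with equality when $\sigma\le\tau^*$.
\end{enumerate}
\end{prop}

\begin{proof}
In (ii) we may assume $g\le0$ and take $\Pi=\{(g,\lambda)\}$. Let $\gamma$ be the smallest $\lambda$ occurring in $\Pi$, and let $k$ and $W$ be given by Lemma \ref{lem:potential} for $\varphi=f$. For $p=(g,\lambda)\in\Pi$ put $k_p=k+\lambda-\gamma$ and $G_p=W-g\ge0$. Both are continuous in $(x,p)$, and $\delta\le k_p\le1/\delta$ for some $\delta\in(0,1]$ independent of $p$. By \eqref{eq:potential},
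\begin{equation}\label{eq:costform}
S_\lambda g=W-u,\qquad u(x)=\inf_\tau\ee^x\Big\{\int_0^\tau k_p(X_s)ds+G_p(X_\tau)\Big\}.
\end{equation}
The infimum may be taken over all finite stopping times, since those with an infinite mean have an infinite cost. We suppress the dependence of $u$, and of $u_r$ below, on $p$.

\smallskip
(i) For $r\ge0$ consider the truncated problem
\[
u_r(x)=\inf_{\tau\le r}\ee^x\Big\{\int_0^\tau k_p(X_s)ds+\big(G_p(X_\tau)\wedge(r-\tau)\big)\Big\}.
\]
Replacing $\tau$ by $\tau\wedge r$ shows that $0\le u_r\le u\le G_p$. For $r\le r_0$, with $r_0$ arbitrary, Theorem \ref{thm:classical} applies to the Feller process $Z_t=(r-t,X_t,p)$ on $\er\times E\times\Pi$ and to $F(s,x,p)=G_p(x)\wedge s^+\wedge r_0$. Thus $u_r$ is continuous in $(x,p)$, and
\[
\sigma_r=\inf\{t\le r:u_{r-t}(X_t)=G_p(X_t)\wedge(r-t)\}
\]
is optimal. Let $H_r=\{G_p(X_{\sigma_r})>r-\sigma_r\}$ be the event that the truncation is active. On $H_r$ the cost incurred is at least $\delta\sigma_r+r-\sigma_r\ge\delta r$. Since $u_r\le G_p$, we get
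\begin{equation}\label{eq:Hr}
\ee^x\{\sigma_r\}\le\frac{G_p(x)}\delta,\qquad\prob^x\{H_r\}\le\frac{G_p(x)}{\delta r}.
\end{equation}

Fix a compact set $\Gamma$ and $\ve\in(0,1]$, and take $C$ from Lemma \ref{lem:return}. In \eqref{eq:costform}, stop at $\sigma_r$ outside $H_r$, and at $\sigma_r+D_C\circ\theta_{\sigma_r}$ on $H_r$. For $x\in\Gamma$ this gives
\begin{align*}
0\le u(x)-u_r(x)&\le\frac1\delta\,\ee^x\{t_C(X_{\sigma_r})\}+\prob^x\{H_r\}\max_CG_p\\
&\le\frac\ve\delta\Big(1+\frac{G_p(x)}\delta\Big)+\frac{G_p(x)}{\delta r}\max_CG_p.
\end{align*}
Letting $r\to\infty$ and then $\ve\to0$, we see that $u_r\to u$ uniformly on $\Gamma\times\Pi$. Hence $u$ is continuous in $(x,p)$.

\smallskip
(ii) The time $\tau^*$ is the entrance time of the closed set $\{u=G_p\}$. Outside $H_r$ we have $G_p(X_{\sigma_r})=u_{r-\sigma_r}(X_{\sigma_r})\le u(X_{\sigma_r})$, so $\tau^*\le\sigma_r$ there. In particular, $\tau^*<\infty$ a.s.\ by \eqref{eq:Hr}. The submartingale property between $\tau^*\wedge\sigma_r$ and $\sigma_r$ gives
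\[
u(x)\ge u_r(x)\ge\ee^x\Big\{\ind{H_r^c}\Big(\int_0^{\tau^*}k_p(X_s)ds+u_{r-\tau^*}(X_{\tau^*})\Big)\Big\}.
\]
As $r\to\infty$, the integrand converges in probability to $\int_0^{\tau^*}k_p(X_s)ds+G_p(X_{\tau^*})$. By Fatou's lemma, $\tau^*$ is optimal in \eqref{eq:costform} for every $x$. Consequently $\ee^x\{\tau^*\}\le G_p(x)/\delta$.

By the strong Markov property, the stopping time $\sigma+\tau^*\circ\theta_\sigma$ has the cost $\ee^x\{\int_0^\sigma k_p(X_s)ds+u(X_\sigma)\}$. This is at least $u(x)$. It equals $u(x)$ when $\sigma\le\tau^*$, because then $\sigma+\tau^*\circ\theta_\sigma=\tau^*$. In view of \eqref{eq:potential} and $w=W-u$, this is the assertion about \eqref{eq:dpp}.
\end{proof}

\begin{cor}\label{cor:bounds}
In the setting of Proposition \ref{prop:stopping}(ii), for every non-empty compact set $C$,
\[
\min_Cg-\|f-\lambda\|\,t_C(x)\le w(x)\le\max\Big(\sup_Eg,\ \max_Cw\Big)+\|f-\lambda\|\,t_C(x).
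\]
\end{cor}

\begin{proof}
Since $\|f-\lambda\|>0$, we may assume $t_C(x)<\infty$. For the lower bound take $\tau=D_C$ in the definition of $S_\lambda g$. For the upper bound use the equality in \eqref{eq:dpp} with $\sigma=\tau^*\wedge D_C$.
\end{proof}

\section{The Bellman equation and optimal control}\label{sec:control}

Put $\underline c(x)=\min_{\xi\in U}c(x,\xi)$. We first construct either a solution of $w=S_\lambda Mw$ or a supersolution with a prescribed $\lambda$.

\begin{prop}\label{prop:fixed}
For every $\lambda_0>\mu(f)$ there are $\lambda\ge\lambda_0$ and a continuous function $g\le0$ such that $w=S_\lambda g$ satisfies $g\ge Mw$, and either $g=Mw$ or $\lambda=\lambda_0$.
\end{prop}

\begin{proof}
Let $\mathcal G$ be the set of functions $g:E\to\er$ with
\[
\underline c\le g\le0,\qquad|g(x)-g(y)|\le\max_{\xi\in U}|c(x,\xi)-c(y,\xi)|\quad\text{for }x,y\in E.
\]
It is non-empty and convex, and it is compact in $\mathcal C(E)$ by the Arzel\`a--Ascoli theorem. It contains $Mw-\max_Uw$ for every continuous $w$. Let $\lambda_1=\lambda_0\vee\|f\|$ and $\Pi=\mathcal G\times[\lambda_0,\lambda_1]$. Define a map of $\Pi$ into itself by
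\[
(g,\lambda)\mapsto\Big(Mw-m,\ \lambda_0\vee\big((\lambda+m)\wedge\lambda_1\big)\Big),\qquad\text{where }w=S_\lambda g,\quad m=\max_Uw.
\]
By Proposition \ref{prop:stopping}(i), the restriction of $w$ to $U$ depends continuously on $(g,\lambda)$ in the supremum norm. So the map is continuous. By the Schauder--Tychonoff theorem, a continuous map of a non-empty compact convex subset of a locally convex Hausdorff space into itself has a fixed point. Let $(g,\lambda)$ be one; then $g=Mw-m$.

If $m>0$, then $\lambda=\lambda_1\ge\|f\|$. This forces $w\le0$, a contradiction. Hence $m\le0$ and $g\ge Mw$. If $m=0$ then $g=Mw$, and if $m<0$ then $\lambda=\lambda_0$.
\end{proof}

Suppose that $w$ is continuous and $w=S_\lambda Mw$. As $U$ is compact, there is a Borel map $\hat\xi:E\to U$ with $Mw(y)=c(y,\hat\xi(y))+w(\hat\xi(y))$, see \cite[Proposition 7.33]{BS1978}. Let $V^*=(\tau_i^*,\xi_i^*)$ be the strategy that stops each piece at
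\[
\tau^*=\inf\{t\ge0:w(X_t)=Mw(X_t)\}
\]
and then moves the process to $\xi_i^*=\hat\xi(x^i_{\tau_i^*})$. All $\tau_i^*$ have finite means by Proposition \ref{prop:stopping}(ii).

\begin{prop}\label{prop:verification}
Let $\lambda>\mu(f)$, let $g\in\mathcal C(E)$ be bounded from above, and suppose that $w=S_\lambda g$ satisfies $g\ge Mw$. For every $x\in E$ and $\eta>0$ there is a constant $B$ such that
\[
R_T(x,V)\le(\lambda+\eta)T+B
\]
for all $T\ge0$ and all admissible $V$. If $g=Mw$, then $V^*$ is admissible, and $B$ can be chosen so that also $R_T(x,V^*)\ge(\lambda-\eta)T-B$ for all $T\ge0$.
\end{prop}

\begin{proof}
Put $\ell=\|f-\lambda\|$, and choose $\ve\in(0,1]$ with $2\ell\ve\le c_0$ and $2\ell\ve(1+\ell/c_0)\le\eta$. For an arbitrary strategy $V$ let
\[
Q_n=\ee^x\Big\{\int_0^{\tau_n\wedge T}(f(Y_s)-\lambda)ds+\sum_{i=1}^n\ind{\tau_i\le T}\,c_i\Big\},\qquad\nu_n=\ee^x\{N_T\wedge n\}.
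\]
Since $c_i\le-c_0$,
\begin{equation}\label{eq:count}
c_0\nu_n\le\ell T-Q_n.
\end{equation}
By Corollaries \ref{cor:return} and \ref{cor:bounds}, there is a constant $B_0$, independent of $V$, $T$ and $n$, such that
\begin{equation}\label{eq:boundary}
|w(x)|+\ee^x\{|w(\zeta_n)|\}\le B_0+\ell\ve(T+\nu_n).
\end{equation}
On $\{\tau_{i-1}\le T\}$ apply \eqref{eq:dpp} to the $i$-th piece with $\sigma=\tau_i\wedge T-\tau_{i-1}$. Since $w\ge g\ge Mw$, we have $w(x^i_{\tau_i})\ge c_i+w(\xi_i)$ on $\{\tau_i\le T\}$. Therefore
\begin{equation}\label{eq:step}
\ee^x\{w(\zeta_{i-1})\}\ge\ee^x\Big\{\int_{\tau_{i-1}\wedge T}^{\tau_i\wedge T}(f(Y_s)-\lambda)ds+\ind{\tau_i\le T}\,c_i+w(\zeta_i)\Big\}.
\end{equation}
Summation gives $Q_n\le w(x)-\ee^x\{w(\zeta_n)\}$. If $g=Mw$ and $V=V^*$, then \eqref{eq:step} and its sum are equalities.

Suppose that $Q_n\ge0$, or that $g=Mw$ and $V=V^*$. Then $Q_n$ is finite, and \eqref{eq:boundary} and \eqref{eq:count} yield
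\[
|Q_n|\le B_0+\ell\ve\Big(T+\frac{\ell T+|Q_n|}{c_0}\Big),\qquad\text{hence}\qquad|Q_n|\le2B_0+\eta T.
\]
So $Q_n\le2B_0+\eta T$ for every strategy, and the two-sided bound holds for $V^*$. For $V^*$, \eqref{eq:count} now shows that $\ee^x\{N_T\}=\sup_n\nu_n<\infty$ for all $T$, so $V^*$ is admissible. Finally, for any admissible $V$, dominated and monotone convergence give $Q_n\to R_T(x,V)-\lambda T$ as $n\to\infty$.
\end{proof}

To state the main theorem in the terms of \cite{PS2017}, fix $z\in U$ and put $\kappa=\max_{y\in U}(|c(y,z)|\vee|c(z,y)|)$. For $\alpha>0$ let $v_\alpha(x)$ be the supremum, over admissible strategies, of
\[
J_\alpha(x,V)=\ee^x\Big\{\int_0^\infty e^{-\alpha s}f(Y_s)ds+\sum_{i=1}^\infty\ind{\tau_i<\infty}e^{-\alpha\tau_i}c_i\Big\}.
\]
One assertion uses the following pointwise version of condition (B5) of \cite{PS2017}.
\begin{description}
\item[(B)] If $x\in E$ and events $A_T\in\mathcal F_T$ satisfy $\prob^x\{A_T\}\to0$ as $T\to\infty$, then $\ee^x\{\ind{A_T}|\underline c(X_T)|\}\to0$.
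\end{description}

\begin{theorem}\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. There is a constant $\lambda\ge\mu(f)$ such that
\begin{equation}\label{eq:value}
\lambda=\lim_{\alpha\to0}\alpha v_\alpha(x)=\max_{V\ \mathrm{admissible}}J(x,V)\qquad\text{for all }x\in E.
\end{equation}
If $\lambda=\mu(f)$, the strategy without impulses is optimal for $J$. If $\lambda>\mu(f)$, there is a continuous function $w$ with $w(z)=0$ and $w=S_\lambda Mw$ that has the following properties.
\begin{enumerate}
\item[(a)] For all $x\in E$,
\[
c(x,z)\le w(x)\le\|f-\lambda\|\,\ee^x\{D_U\}+\kappa,\qquad\underline c(x)-\kappa\le Mw(x)\le\kappa.
\]
\item[(b)] For every strategy whose impulse times have finite means, and every $n$,
\begin{equation}\label{eq:cycles}
w(x)\ge\ee^x\Big\{\int_0^{\tau_n}(f(Y_s)-\lambda)ds+\sum_{i=1}^nc_i+w(\xi_n)\Big\},
\end{equation}
with equality for $V^*$. The function $x\mapsto\ee^x\{\tau_1^*\}$ is bounded on compact sets.
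\item[(c)] The strategy $V^*$ is integrable and $J(x,V^*)=\hat J(x,V^*)=\lambda$, while $\hat J(x,V)\le\lambda$ for every integrable $V$.
\item[(d)] If {\rm(B)} holds, then $(w,\lambda)$ solves \eqref{eq:bellman}, and the supremum there is attained at $\tau^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We distinguish two cases. In the first, Proposition \ref{prop:fixed} gives $g=Mw$ for some $\lambda_0>\mu(f)$. We keep the corresponding $w$ and $\lambda>\mu(f)$, and put $V^\circ=V^*$. In the second, it gives $g\ge Mw$ with $w=S_{\lambda_0}g$ for every $\lambda_0>\mu(f)$. We then put $\lambda=\mu(f)$ and let $V^\circ$ be the strategy without impulses; by (A2), $R_T(x,V^\circ)-\mu(f)T$ is bounded in $T$.

In both cases, Proposition \ref{prop:verification} provides, for every $x$ and $\eta>0$, a constant $B$ with
\[
(\lambda-\eta)T-B\le R_T(x,V^\circ)\le\sup_VR_T(x,V)\le(\lambda+\eta)T+B,\qquad T\ge0.
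\]
Hence $J(x,V)\le\lambda=J(x,V^\circ)$ for all admissible $V$. By Fubini's theorem,
\[
\alpha J_\alpha(x,V)=\alpha^2\int_0^\infty e^{-\alpha T}R_T(x,V)\,dT,
\]
so $|\alpha v_\alpha(x)-\lambda|\le\eta+\alpha B$. This proves \eqref{eq:value} and the assertion for $\lambda=\mu(f)$. If $\lambda>\mu(f)$, we are in the first case. The equation $w=S_\lambda Mw$ and the strategy $V^*$ are unaffected by adding a constant to $w$, so we may assume $w(z)=0$.

(a) From $w\ge Mw$ we get $w(x)\ge c(x,z)$ for $x\in E$, and $0\ge c(z,y)+w(y)$ for $y\in U$. Thus $|w|\le\kappa$ on $U$, which gives the bounds on $Mw$. The upper bound on $w$ is Corollary \ref{cor:bounds} with $C=U$ and $g=Mw$.

(b) Apply \eqref{eq:dpp} to the $i$-th piece with $\sigma=\tau_i-\tau_{i-1}$, use $w(x^i_{\tau_i})\ge c_i+w(\xi_i)$, and sum over $i\le n$. Both steps are equalities for $V^*$. The bound on $\ee^x\{\tau_1^*\}$ is part of Proposition \ref{prop:stopping}(ii).

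(c) We have already shown that $V^*$ is admissible, that its impulse times have finite means, and that $J(x,V^*)=\lambda$. For an integrable strategy, $\ee^x\{\tau_n\}\to\infty$ and $|w(\xi_n)|\le\kappa$. Dividing \eqref{eq:cycles} by $\ee^x\{\tau_n\}$ gives the assertions about $\hat J$.

(d) Each $\tau\wedge T$ is bounded, so the right-hand side of \eqref{eq:bellman} is at most $S_\lambda Mw(x)=w(x)$. For $\tau=\tau^*$, (a) and (B) give $\ee^x\{\ind{\tau^*>T}|Mw(X_T)|\}\to0$. The variables $\tau^*$ and $Mw(X_{\tau^*})=w(X_{\tau^*})$ are integrable by Proposition \ref{prop:stopping}(ii). By dominated convergence, the expectation in \eqref{eq:bellman} therefore tends to
\[
\ee^x\Big\{\int_0^{\tau^*}(f(X_s)-\lambda)ds+w(X_{\tau^*})\Big\}=w(x).\qedhere
\]
\end{proof}

\begin{remark}
Theorem \ref{thm:main} contains Theorems 3.12 and 3.17 of \cite{PS2017}. There, $V^*$ is shown to be optimal for $J$ when $w$ is bounded from above or $c(x,\xi)$ depends only on $\xi$. Part (c) needs neither restriction.
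\end{remark}

\section{Approximation of the running reward}\label{sec:approx}

Theorem 4.8 of \cite{PS2017} states, under additional assumptions, that the optimal value of $J$ is constant and that $\ve$-optimal strategies can be obtained by modifying $f$ outside a large ball. The first statement is contained in \eqref{eq:value}. The modifications used there are continuous and uniformly bounded, so the second is a special case of the following result.

\begin{theorem}\label{thm:approx}
Assume {\rm(A1)} and {\rm(A2)}. Let $(f_j)$ be a uniformly bounded sequence of continuous functions such that, on each compact set, $f_j=f$ for all large $j$. Let $J^j$ be the functional \eqref{eq:J} with $f_j$ in place of $f$. Then each $J^j$ has an optimal strategy. For every $\eta>0$ there is $j_0$ such that, for all $j\ge j_0$ and $x\in E$, every strategy optimal for $J^j(x,\cdot)$ is $\eta$-optimal for $J(x,\cdot)$.
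\end{theorem}

\begin{proof}
Optimal strategies exist by Theorem \ref{thm:main}. Let $V^\circ$ be optimal for $J(x,\cdot)$ and $V^j$ for $J^j(x,\cdot)$, and let $L$ bound $\|f\|$ and all $\|f_j\|$. Each of these strategies earns at least $-L$ for its own functional, and its expected reward up to time $T$ is at most $LT-c_0\ee^x\{N_T\}$. So both satisfy
\[
\limsup_{T\to\infty}\frac{\ee^x\{N_T\}}T\le\frac{2L}{c_0}.
\]
Given $\ve\in(0,1]$, take $C$ from Corollary \ref{cor:return}, and take $j_0$ such that $f_j=f$ on $C$ for $j\ge j_0$. Neither depends on $x$. Letting $n\to\infty$ in \eqref{eq:controlled}, we obtain for $j\ge j_0$ and $V\in\{V^\circ,V^j\}$
\[
|J(x,V)-J^j(x,V)|\le2L\ve(1+2L/c_0)=:\ve'.
\]
Hence
\[
J(x,V^j)\ge J^j(x,V^j)-\ve'\ge J^j(x,V^\circ)-\ve'\ge J(x,V^\circ)-2\ve'.
\]
It remains to choose $\ve$ so that $2\ve'\le\eta$.
\end{proof}

\end{document}
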